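\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newenvironment{proof}{{\em Proof.}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Robust Instability Radius for Two-Dimensional Lattice Networks:
Undecidability of Size-Independent Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust instability radius (RIR) of an unstable network is the least norm
of a stable diagonal perturbation that stabilizes it. We ask whether the RIR
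can be estimated independently of the network size. The agents are scalar,
share one stable nominal model, and carry independent multiplicative
uncertainties. They form an $N\times N$ periodic array of identical cells with
undirected coupling. For every $K>1$ we construct one agent model, with a
stable nonminimum-phase weight, for which no algorithm can tell from the
coupling matrices of a cell whether the RIR is at least $K$ for all $N$ or at
most one for all large $N$. The worst-case RIR over all sizes therefore cannot
be approximated within any constant factor. This holds even though all the
interconnection matrices involved are symmetric with eigenvalues $\pm1$. For a
first-order agent with a minimum-phase weight, we prove the same
undecidability with $K=1+10^{-11}$. In contrast, the RIR of any single network
of such agents, capped at a prescribed level, can be computed to any accuracy.
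\end{abstract}

\begin{IEEEkeywords}
Robust instability, Multi-agent networks, Strong stabilization, Undecidability
\end{IEEEkeywords}

\section{Introduction}

Biological rhythms and spatial patterns often exist because an equilibrium of
a population of interacting cells is unstable. The cells are never exactly
alike, and their differences can make the equilibrium stable. The robust
instability radius (RIR) measures how large a dynamic perturbation must be to
have this effect \cite{neuron,pcr}. Since the number of cells is large and
seldom known, a useful guarantee should hold at every network size.

For robust \emph{stability}, such guarantees are available. If the
interconnection matrix is normal, a homogeneous perturbation is a worst case,
and it is enough to test one scalar system for each eigenvalue \cite{gfv}.
Hara, Hori, Iwasaki, Kao and Khong \cite{bounds} began the corresponding
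theory for robust \emph{instability}. They posed the problem of calculating
the RIR of a network, and for diagonally normalizable interconnections they
enclosed it between bounds that depend only on the agent and the eigenvalues.
In \cite{exact} they obtained its exact value from one scalar system for
classes of rings of arbitrary length and of low-rank networks. They also
pointed out that normality does not make the worst perturbation homogeneous.
Stabilization by heterogeneity is likewise known in network physics
\cite{disorder}. These works leave open whether some other reduction, possibly
much more elaborate, can determine or at least estimate the RIR of large
regular networks.

We show that no such reduction exists for two-dimensional lattices, even with
undirected coupling and stable agents. For each $K>1$, Theorem~\ref{thm:main}
gives a fixed agent, with a nonminimum-phase uncertainty weight, that turns
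any tiling problem into an RIR problem. The RIR of the $N\times N$ lattice is
at most $1$ if the tiles cover the $N\times N$ torus, and at least $K$
otherwise. Consequently every algorithmic size-independent lower bound is
arbitrarily conservative on some lattice. Theorem~\ref{thm:mp} gives
undecidability, with a very small gap, for a first-order agent with a
minimum-phase weight. Theorem~\ref{thm:fixed} gives convergent upper and lower
bounds for a single network, up to any prescribed level. The obstruction thus
lies in the passage to all sizes.

Norm-bounded static decentralized stabilization is known to be NP-hard
\cite{bt}. The use of tilings \cite{berger,gk} to prove undecidability for
lattice models, and to produce abrupt changes at very large sizes, is also
established \cite{gap,size}. Two further difficulties arise here. The
perturbations have arbitrary dynamic order. Moreover, stability is a condition
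on one global determinant, from which a single tiling error must be detected
with a margin independent of $N$. We resolve the first difficulty by designing
the agent through strong stabilization \cite{ybl}. We resolve the second by
converting stability into operator inequalities, which force a tight frame to
contain an orthonormal basis.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:basic}
develops the stability conditions. Section~\ref{sec:main} proves the main
result. Sections~\ref{sec:mp} and \ref{sec:fixed} treat minimum-phase weights
and networks of fixed size. Section~\ref{sec:concl} concludes.

\noindent{\bf Notation:}
$\RH$ is the set of stable proper real-rational functions, with norm
$\|\cdot\|_\infty$. CRHP is the closed right half plane together with
$\infty$. A \emph{unit} is an element of $\RH$ with no zero in the CRHP. The
Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. We write $e_a$ for
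a coordinate vector, $\one$ for the all-ones vector, and $\IZ_N$ for the
integers modulo $N$. The \emph{inertia} of a symmetric matrix lists its
numbers of positive, negative and zero eigenvalues. All inputs to algorithms
have rational coefficients.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Uncertain Lattice Networks}

We use the multiplicative model of \cite{bounds}. There are $n$ agents with
transfer functions $h(1+w\delta_a)$, $a=1,\dots,n$, connected in positive
feedback through a matrix $A\in\IR^{n\times n}$.

\begin{ass}\label{ass}
The nominal agent $h$, the weight $w$ and the perturbations $\delta_a$ belong
to $\RH$, and $h$ is strictly proper.
\end{ass}

This assumption is in force throughout. Put
\[
g:=hw,\quad \Delta:=\diag(\delta_1,\dots,\delta_n),\quad F:=hI+g\Delta .
\]
All blocks are stable, so the network is internally stable if and only if
\begin{equation}\label{eq:det}
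\det(I-F(s)A)\neq0\quad\text{for all $s$ in the CRHP};
\end{equation}
see \cite{bounds}. We then call $\Delta$ \emph{stabilizing}. The RIR is
\[
\rho_*(A):=\inf\{\|\Delta\|_\infty:\ \Delta\text{ is diagonal and stabilizing}\},
\]
with $\inf\emptyset=\infty$. Restricting $\Delta$ to the form $\delta I$
defines $\rho_h$, and allowing full matrices defines $\rho_f$. Thus
$\rho_f\le\rho_*\le\rho_h$.

\begin{defn}
An \emph{undirected lattice} is a triple $(C_0,C_1,C_2)$ of rational
$m\times m$ matrices with $C_0=C_0\tp$. Its interconnection matrix of size
$N\ge1$ is
\begin{equation}\label{eq:lattice}
A_N:=I\otimes C_0+\sum_{i=1}^2\big(T_i\otimes C_i+T_i\tp\otimes C_i\tp\big),
\end{equation}
where $T_1,T_2$ are the permutation matrices of the two unit shifts of the
torus $\IZ_N^2$.
\end{defn}

Each point of the torus holds a \emph{cell} of $m$ agents, which interact
within the cell and with the four adjacent cells.

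\subsection{Size-Independent Robust Instability Problem}

Fix $h$, $w$ and $K>1$. Consider two possible behaviors of a lattice:
\begin{itemize}
\item[(R)] $\rho_*(A_N)\ge K$ for every $N\ge1$;
\item[(F)] $\rho_*(A_N)\le1$ for every sufficiently large $N$.
\end{itemize}
A lattice of type (R) is robustly unstable at all sizes, while one of type (F)
is fragile once it is large. The \emph{$K$-gap problem} is to determine the
type from $(C_0,C_1,C_2)$, given that one of the two holds. The cell size $m$
is part of the input. Any method that estimates the RIR of large lattices
within a factor smaller than $K$ solves this problem.

\section{Basic Stability Analysis}
\label{sec:basic}

This section gives a necessary condition for stability of undirected networks.
It then introduces networks for which certain perturbations can be analyzed
exactly.

\subsection{Undirected Case}

\begin{prop}\label{prop:inertia}
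Let $A$ be symmetric and invertible, and let the diagonal perturbation
$\Delta$ be stabilizing. Then $A^{-1}-F(\sigma)$ has the same inertia as $A$
for every real $\sigma\ge0$.
\end{prop}
\begin{proof}
The matrix $A^{-1}-F(\sigma)=(I-F(\sigma)A)A^{-1}$ is real, symmetric and
continuous on $[0,\infty]$. It is nonsingular by \eqref{eq:det}, so its
inertia is constant. At $\sigma=\infty$ it equals $A^{-1}$.
\end{proof}

\subsection{Networks Generated by Tight Frames}

\begin{defn}
An \emph{admissible frame} is a list of unit vectors
$v_1,\dots,v_{3\nu}\in\IR^\nu$ such that $\sum_jv_jv_j\tp=3I$ and every
nonzero inner product $v_i\tp v_j$ has modulus at least $1/4$. It is
\emph{solvable} if it contains an orthonormal basis of $\IR^\nu$.
\end{defn}

We assign two agents to each vector. Let $n:=6\nu$, put $v_{j'}:=v_j$ for
$j':=j+3\nu$, and define
\begin{equation}\label{eq:A}
V:=[v_1\ \cdots\ v_n],\quad \Pi:=\tfrac16V\tp V,\quad A:=I-2\Pi .
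\end{equation}
Since $VV\tp=6I$, the matrix $\Pi$ is an orthogonal projection of rank $\nu$.
Hence $A=A\tp=A^{-1}$, and $A$ has exactly $\nu$ negative eigenvalues. Define
\begin{equation}\label{eq:u}
u(h,g):=1-h^2-g\,(h+\tfrac23).
\end{equation}

\begin{prop}\label{prop:yes}
Let $(v_a)_{a\in S}$ be an orthonormal basis of $\IR^\nu$, and let $P_S$ be the
diagonal projection onto the coordinates in $S$. In a suitable orthonormal
basis of $\IR^n$, the pair $(A,P_S)$ is a direct sum of copies of
\begin{equation}\label{eq:blocks}
\left(\frac13\begin{bmatrix}2&\sqrt5\\ \sqrt5&-2\end{bmatrix},
\begin{bmatrix}1&0\\0&0\end{bmatrix}\right)
\quad\text{and}\quad(1,0).
\end{equation}
If $1-h$ and $u(h,g)$ are units, then $\Delta=P_S$ is stabilizing.
\end{prop}
\begin{proof}
The principal submatrix of $A$ on $S$ is $\frac23I$. For $a\in S$ put
$\tilde e_a:=(3Ae_a-2e_a)/\sqrt5$. These vectors vanish on $S$, and they are
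orthonormal because $A^2=I$. The planes spanned by $e_a,\tilde e_a$ are
therefore mutually orthogonal. On each of them $(A,P_S)$ acts as the first
pair in \eqref{eq:blocks}.

Let $\xi$ be orthogonal to all these planes. Then $\xi$ and $A\xi$ vanish on
$S$, so $v_a\tp V\xi=0$ for all $a\in S$. Hence $V\xi=0$, which gives
$A\xi=\xi$. Also $P_S\xi=0$. This proves the decomposition.

For $\Delta=P_S$, the two kinds of blocks of $I-FA$ have determinants
$u(h,g)$ and $1-h$, and \eqref{eq:det} follows.
\end{proof}

\section{Undecidability of Size-Independent Bounds}
\label{sec:main}

We first design an agent for which Proposition~\ref{prop:yes} has a converse
that covers all dynamic perturbations of norm at most $K$. We then apply the
converse to lattices.

\subsection{Design of the Agent}

Fix a rational $K>1$, and set
\[
\epsilon:=1/200,\qquad \tau:=\epsilon/(K+1)^2 .
\]
Choose distinct rational points
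$\sigma_1,\dots,\sigma_4\in[1,1+\epsilon/K]$, and define
\begin{equation}\label{eq:points}
\begin{array}{ll}
h_1:=1-\tau\epsilon, & g_1:=-\tau,\\[1mm]
h_2:=-1+\tau(\epsilon-\frac16), & g_2:=\tau,\\[1mm]
h_3:=-1+\tau(\epsilon+\frac16),\quad & g_3:=-\tau,\\[1mm]
h_4:=-1, & g_4:=2/\epsilon .
\end{array}
\end{equation}

\begin{lemma}\label{lem:agent}
One can compute $h,w\in\RH$ with rational coefficients such that $h$ is
strictly proper, $1-h$ and $u(h,hw)$ are units, and
\[
h(\sigma_k)=h_k,\quad (hw)(\sigma_k)=g_k,\qquad k=1,\dots,4 .
\]
\end{lemma}
\begin{proof}
Each $h_k$ is nonzero and less than one. We claim that $u(h_k,g_k)>0$. For
$k=1$ this follows from $0<h_1<1$ and $g_1<0$. For the other points,
\begin{align*}
u(h_2,g_2)&=2\tau\epsilon+\tau^2(\tfrac16-\epsilon)(\tfrac56+\epsilon),\\
u(h_3,g_3)&=2\tau\epsilon+\tau^2(\tfrac16+\epsilon)(\tfrac56-\epsilon),\\
u(h_4,g_4)&=g_4/3 .
\end{align*}

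Let $\pi(s):=\prod_{k=1}^4\frac{s-\sigma_k}{s+1}$. Choose polynomials
$h_0,w_0$ in $1/(s+1)$, with rational coefficients, such that
$h_0(\infty)=0$, $h_0(\sigma_k)=h_k$ and $w_0(\sigma_k)=g_k/h_k$.

The function $1-h_0$ is positive at the zeros of $\pi/(s+1)$. By
Lemma~\ref{lem:ybl} in the Appendix, there is $r_1\in\RH$ such that $1-h$ is a
unit for
\[
h:=h_0+r_1\pi/(s+1).
\]
Next let $w:=w_0+r_2\pi$. Then
\[
u(h,hw)=u(h,hw_0)-r_2\,\pi h\,(h+\tfrac23).
\]
At the CRHP zeros of $\pi$, $h$ and $h+\frac23$, the function $u(h,hw_0)$
equals $u(h_k,g_k)$, $1$ and $5/9$, respectively. All these values are
positive, so Lemma~\ref{lem:ybl} gives $r_2\in\RH$ for which $u(h,hw)$ is a
unit.

The units form an open set. Hence $r_1$, and then $r_2$, can be taken with
rational coefficients and found by enumeration and the Routh--Hurwitz test.
\end{proof}

The next proposition is the central step. None of its constants depends on the
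number of agents.

\begin{prop}\label{prop:gap}
Let $h,w$ be as in Lemma~\ref{lem:agent}, and let $A$ be generated by an
admissible frame through \eqref{eq:A}. Then $\rho_*(A)\le1$ if the frame is
solvable, and $\rho_*(A)\ge K$ otherwise.
\end{prop}
\begin{proof}
The first assertion follows from Proposition~\ref{prop:yes}. For the second,
let $\Delta$ be diagonal and stabilizing with $\|\Delta\|_\infty\le K$. We
show that the frame is solvable.

Put $X_k:=\Delta(\sigma_k)$ and $X:=X_4=\diag(x_1,\dots,x_n)$. Cauchy's
estimate gives $|\delta_a'(\sigma)|\le K$ for $\sigma\ge1$, so
\begin{equation}\label{eq:close}
\|X_k-X\|\le\epsilon,\qquad k=1,2,3 .
\end{equation}
By Proposition~\ref{prop:inertia}, each $A-F(\sigma_k)$ is nonsingular and has
exactly $\nu$ negative eigenvalues.

\emph{Step 1: the point $\sigma_1$.} From \eqref{eq:points},
\[
A-F(\sigma_1)=\tau(\epsilon I+X_1)-2\Pi .
\]
Apply Lemma~\ref{lem:schur} with $Q=\Pi$ and $y=K+1$. It gives
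$\xi\tp(\epsilon I+X_1)\xi\ge-\epsilon|\xi|^2$ on $\ker\Pi$. By
\eqref{eq:close}, $\xi\tp X\xi\ge-3\epsilon|\xi|^2$ there. Taking
$\xi=e_j-e_{j'}\in\ker\Pi$, we obtain
\begin{equation}\label{eq:pos}
t_j:=x_j+x_{j'}\ge-6\epsilon,\qquad j=1,\dots,3\nu .
\end{equation}

\emph{Step 2: the points $\sigma_2$ and $\sigma_3$.} Here
\begin{align*}
F(\sigma_2)-A&=\tau\big(\epsilon I+(X_2-\tfrac16I)\big)-2(I-\Pi),\\
F(\sigma_3)-A&=\tau\big(\epsilon I-(X_3-\tfrac16I)\big)-2(I-\Pi).
\end{align*}
Both matrices have $n-\nu$ negative eigenvalues. Lemma~\ref{lem:schur} with
$Q=I-\Pi$, together with \eqref{eq:close}, gives
\[
|\xi\tp(X-\tfrac16I)\xi|\le3\epsilon|\xi|^2
\]
on the range of $\Pi$. Substitute $\xi=V\tp\zeta$, for which
$|\xi|^2=6|\zeta|^2$. The result is
\begin{equation}\label{eq:iso}
\Big\|\sum_{j=1}^{3\nu}t_jv_jv_j\tp-I\Big\|=\|VXV\tp-I\|\le18\epsilon .
\end{equation}

\emph{Step 3: the point $\sigma_4$.} We have
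$F(\sigma_4)=-I+(2/\epsilon)X$ and $\|A\|=1$. So $A-F(\sigma_4)$ is negative
definite on the span of those $e_a$ with $x_a>\epsilon$. There are therefore
at most $\nu$ such agents, and
\[
S:=\{j:\ t_j>2\epsilon\}
\]
has at most $\nu$ elements.

\emph{Step 4: rounding.} For $j\notin S$, \eqref{eq:pos} gives
$|t_j|\le6\epsilon$. Since $\sum_jv_jv_j\tp=3I$, these indices contribute a
matrix of norm at most $18\epsilon$ to the sum in \eqref{eq:iso}. Let $Z$ have
the columns $\sqrt{t_j}\,v_j$, $j\in S$. Then
\[
\|ZZ\tp-I\|\le36\epsilon=0.18 .
\]
Thus $Z$ has rank $\nu$, and by Step 3 it is square. Consequently $Z\tp Z$ has
the same eigenvalues as $ZZ\tp$, and $\|Z\tp Z-I\|\le0.18$. The diagonal
entries give $t_j\ge0.82$ for $j\in S$. The off-diagonal entries then give
\[
|v_i\tp v_j|\le0.18/0.82<1/4,\qquad i,j\in S,\ i\ne j .
\]
By admissibility these inner products vanish. Hence $(v_j)_{j\in S}$ is an
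orthonormal basis.
\end{proof}

\subsection{Main Result}

A \emph{tile set} $\cT$ is a nonempty finite set with two relations
$H_1,H_2\subseteq\cT\times\cT$. A \emph{tiling} of $\IZ^2$ or of a torus is a
map $t$ from its points to $\cT$ such that $(t(c),t(c+e_i))\in H_i$ for all
$c$ and $i=1,2$. We use two classical facts.
\begin{itemize}
\item No algorithm decides whether a given tile set tiles $\IZ_N^2$ for some
$N$ (Gurevich and Koryakov \cite{gk}).
\item Some tile set tiles $\IZ^2$ but no torus (Berger \cite{berger}).
\end{itemize}

\begin{lemma}\label{lem:frame}
From a tile set $\cT$ one can compute an undirected lattice with the following
property. For every $N\ge1$, the matrix $A_N$ has the form \eqref{eq:A} for an
admissible frame, which is solvable if and only if $\cT$ tiles $\IZ_N^2$. The
matrix $12A_N$ has integer entries, at most $66$ of which are nonzero in each
row.
\end{lemma}
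\begin{proof}
The construction is given in Appendix~\ref{app:frame}.
\end{proof}

\begin{theorem}\label{thm:main}
For every rational $K>1$ one can compute a strictly proper $h\in\RH$ and a
weight $w\in\RH$, which is not minimum phase, such that the following hold.
\begin{itemize}
\item[(a)] From any tile set $\cT$ one can compute an undirected lattice such
that, for every $N\ge1$, the eigenvalues of $A_N$ are $\pm1$, the nominal
network is unstable, and
\[
\begin{array}{ll}
\rho_*(A_N)\le1 & \text{if $\cT$ tiles $\IZ_N^2$},\\[1mm]
\rho_*(A_N)\ge K & \text{otherwise}.
\end{array}
\]
\item[(b)] The $K$-gap problem for this fixed pair $(h,w)$ is undecidable,
even on the lattices in (a).
\end{itemize}
\end{theorem}
\begin{proof}
Take $h,w$ from Lemma~\ref{lem:agent}. The weight changes sign between
$\sigma_2$ and $\sigma_3$, so it is not minimum phase. Since $h(\sigma_4)=-1$,
the matrix $I-h(\sigma_4)A_N$ is singular and the nominal network is unstable.
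The rest of (a) follows from Lemma~\ref{lem:frame} and
Proposition~\ref{prop:gap}.

For (b), given $\cT$, form the tile set $\cT'$ of Lemma~\ref{lem:pad} and
apply (a) to $\cT'$. The resulting lattice has type (F) if $\cT$ tiles some
torus, and type (R) otherwise. An algorithm for the $K$-gap problem would thus
contradict \cite{gk}.
\end{proof}

\begin{cor}\label{cor}
Fix $K$, $h$ and $w$ as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] Let $\rho_\infty$ be the infimum, the lower limit or the upper
limit of $\rho_*(A_N)$ over $N$, and let $1\le K'<K$. No algorithm returns,
for every undirected lattice, a rational or infinite $\hat\rho$ with
$\hat\rho\le\rho_\infty\le K'\hat\rho$.
\item[(b)] Consider any algorithm, not necessarily terminating, that accepts a
lattice only if $\rho_*(A_N)>1$ for all $N$. Then it fails to accept some
lattice of type (R).
\item[(c)] On lattices of type (F), the least $N$ with $\rho_*(A_N)<K$ is not
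bounded by any computable function of $m$.
\item[(d)] There is a lattice of type (R) whose infinite version on $\IZ^2$ is
stabilized by a static diagonal perturbation of norm one. Here stability means
that $(I-F(s)A)^{-1}$ is bounded on $\ell^2$, uniformly over the CRHP.
\end{itemize}
\end{cor}
\begin{proof}
In (a), we would have $\hat\rho\le1$ for type (F) and $\hat\rho>1$ for type
(R), which would solve the $K$-gap problem.

Suppose the algorithm in (b) accepted all lattices of type (R). Given $\cT$,
run it on the lattice of $\cT$ while searching for a torus that $\cT$ tiles.
Exactly one of the two procedures succeeds, contrary to \cite{gk}.

A computable bound in (c), applied to the lattice of $\cT'$, would reduce the
search for a torus tiled by $\cT'$ to finitely many sizes. This again
contradicts \cite{gk}.

For (d), use Berger's tile set. Carried out on $\IZ^2$, the construction in
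Appendix~\ref{app:frame} gives an operator $V$ with $VV\tp=6I$, and a tiling
of the plane gives an orthonormal basis among its columns. The proof of
Proposition~\ref{prop:yes} applies unchanged on $\ell^2$. It splits $I-FA$
into copies of two blocks, each with a stable inverse.
\end{proof}

\begin{remark}
The theorem relates to the bounds of \cite{bounds} as follows.
\begin{itemize}
\item The quantities $\varrho_p$, $\varrho_+$ and $\bar\rho=\rho_h$ in
\cite[Theorem~1]{bounds} depend on $A$ only through its set of eigenvalues.
They are therefore identical for all networks in Theorem~\ref{thm:main}. Since
some of these networks have $\rho_*\ge K$, all of them have $\rho_h\ge K$.
\item Each $A_N$ is orthogonally similar to a direct sum of copies of
$I_6-\frac13\one\one\tp$, which comes from the solvable frame with $\nu=1$.
Transforming its stabilizing perturbation back gives $\rho_f\le1$. So the
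interval $[\rho_f,\rho_h]$ always contains $[1,K]$, and the tiling problem
decides on which side of $(1,K)$ the RIR lies.
\item Taking $hw$ as the weight gives the same theorem for additive
uncertainty.
\end{itemize}
\end{remark}

\section{Minimum-Phase Weight Case}
\label{sec:mp}

The exact results of \cite{bounds,exact} assume a minimum-phase weight.
Undecidability persists under that assumption, with an explicit agent of low
order. The gap we obtain is very small.

\begin{theorem}\label{thm:mp}
Let $K=1+10^{-11}$, $\kappa=10^7$, and
\[
h(s)=\frac{\kappa}{s+1},\qquad w(s)=1+\frac{s^2}{100(s+1)^2}.
\]
Then $w$ is a unit, and the $K$-gap problem for $(h,w)$ is undecidable.
\end{theorem}
\begin{proof}
The numerator $101s^2+200s+100$ of $w$ is Hurwitz, so $w$ is a unit. For an
admissible frame, replace the matrix in \eqref{eq:A} by
\[
\hat A:=24A-17I=7(I-\Pi)-41\Pi .
\]
This preserves the form \eqref{eq:lattice}, and the nominal network has the
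unstable pole $7\kappa-1$. We prove the conclusion of
Proposition~\ref{prop:gap} for $\hat A$. The theorem then follows as in
Theorem~\ref{thm:main}(b).

Suppose first that $(v_a)_{a\in S}$ is an orthonormal basis. Take
$\Delta=P_S-I$. Then $F$ equals $h$ on $S$ and $-\phi$ elsewhere, where
$\phi:=h(w-1)$. By \eqref{eq:blocks}, the blocks of $I-F\hat A$ have
determinants
\[
1+7\phi\quad\text{and}\quad 1+h-33\phi+287h\phi .
\]
The first has the Hurwitz numerator $(s+1)^3+0.07\kappa s^2$. The second has
the numerator $s^4+a_3s^3+a_2s^2+a_1s+a_0$, where
\[
\begin{array}{ll}
a_3=4+0.67\kappa,\quad & a_2=6+2.67\kappa+2.87\kappa^2,\\
a_1=4+3\kappa, & a_0=1+\kappa .
\end{array}
\]
It is Hurwitz because its coefficients are positive and
$a_1a_2a_3>\kappa^4>a_1^2+a_0a_3^2$. Hence $\rho_*(\hat A)\le1$.

Conversely, let $\Delta$ be diagonal and stabilizing with
$\|\Delta\|_\infty\le K$, and put $B:=\hat A^{-1}\ge-\frac1{41}I$. Let $S$ be
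the set of agents with $F_{aa}(1)>-1/41$. The matrix $B-F(1)$ is positive
semidefinite on the coordinates outside $S$, and it has $\nu$ negative
eigenvalues by Proposition~\ref{prop:inertia}. So $S$ has at least $\nu$
elements. (This count is the one behind Cvetkovi\'c's inertia bound for
independent sets \cite{bh}.) Since $w(1)=401/400$,
\[
K+\delta_a(1)>\tfrac1{401}-\tfrac1\kappa>\tfrac1{500},\qquad a\in S .
\]
Let $\sigma:=10^{-4}$. Harnack's inequality for the nonnegative harmonic
function $K+\Re\,\delta_a$ on the right half plane gives
$K+\delta_a(\sigma)\ge\sigma/500$ for $a\in S$.

Write $F(\sigma)=Y-\eta I$, where
\[
Y:=g(\sigma)(KI+\Delta(\sigma)),\quad \eta:=h(\sigma)(Kw(\sigma)-1).
\]
Then $Y$ is diagonal and nonnegative, $Y_{aa}>1.99$ for $a\in S$, and
$0<\eta<0.0012$. The matrix $B+\eta I$ has the inertia of $B$. Its inverse is
\[
M=\frac{7}{1+7\eta}(I-\Pi)-\frac{41}{1-41\eta}\Pi .
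\]
The two Schur complements in
\[
\begin{bmatrix}B+\eta I&Y^{1/2}\\ Y^{1/2}&I\end{bmatrix}
\]
are $B-F(\sigma)$ and $I-Y^{1/2}MY^{1/2}$. The former has the inertia of
$B+\eta I$, so the latter is positive definite. Consequently
$\xi\tp M\xi<1/1.99$ for every unit vector $\xi$ supported on $S$.

Suppose $v_a\tp v_b\neq0$ for distinct $a,b\in S$. For one choice of sign,
$\xi=(e_a\pm e_b)/\sqrt2$ satisfies
$\xi\tp\Pi\xi=(1-|v_a\tp v_b|)/6\le1/8$. Then
\[
\xi\tp M\xi\ge\tfrac78(6.94)-\tfrac18(43.13)>0.68,
\]
a contradiction. Thus $(v_a)_{a\in S}$ is an orthonormal family with at least
$\nu$ members, and the frame is solvable.
\end{proof}

\section{Fixed Size Case}
\label{sec:fixed}

This section considers one network, whose matrix $A$ need not be symmetric.
The variable $z:=(1-s)/(1+s)$ maps the CRHP onto the closed unit disk. Let
$\rho^{(d)}$ be the infimum of $\|\Delta\|_\infty$ over the stabilizing
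diagonal perturbations whose entries are real polynomials in $z$ of degree at
most $d$. The norm bound and \eqref{eq:det} are first-order conditions on
finitely many real coefficients. Hence $\rho^{(d)}$ is computable by
quantifier elimination \cite{tarski}.

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{ass}, given $h$, $w$, $A$ and a level $R>0$, one can
compute constants $C$ and $d_0$ such that
\[
\min\{R,\ \rho^{(d)}-C/\sqrt d\}\le\rho_*(A)\le\rho^{(d)},\qquad d\ge d_0 .
\]
In particular, $\min\{R,\rho_*(A)\}$ can be computed to any accuracy. The same
is true of $\min\{R,\rho_h(A)\}$.
\end{theorem}
\begin{proof}
The upper bound is immediate. Regard all functions as functions of $z$. Let
$P(f):=\det(I-\diag(f)A)$ and $U_0:=P(h\one)$. If $U_0$ and $g$ have a common
zero in the closed unit disk, then no perturbation is stabilizing and there is
nothing to prove. Otherwise compute $a,b\in\RH$ with $aU_0+bg=1$.

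Let $\delta=(\delta_1,\dots,\delta_n)$ be stabilizing with norm $\rho<R$, and
put $f:=h\one+g\delta$ and $U:=P(f)$. For small $\theta>0$ write
$\psi_\theta(z):=\psi(z/(1+\theta))$. The following $O(\cdot)$ estimates hold
on $|z|\le1+\theta$. Their constants, and the threshold below which $\theta$
is small, are computable from the data and independent of $\delta$.

Define
\[
E:=h\one+g\delta_\theta-f_\theta
=(h-h_\theta)\one+(g-g_\theta)\delta_\theta=O(\theta).
\]
Expanding the polynomial $P$ gives $P(h\one+g\delta_\theta)=U_0+gQ$, with $Q$
holomorphic and $Q=O(1)$. Therefore
\[
aU_\theta=1+e-g(b-aQ),
\]
where $e:=a(U_\theta-U_0-gQ)=O(\theta)$. Set
\[
\tilde\delta:=\delta_\theta-\frac{b-aQ}{1+e}E .
\]
Its entries are bounded by $\rho+O(\theta)$, and
\[
h\one+g\tilde\delta=f_\theta+\frac{aU_\theta}{1+e}E .
\]
The last term contains the factor $U_\theta$. Since $P$ is Lipschitz on
bounded sets, for small $\theta$ we obtain
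\[
|P(h\one+g\tilde\delta)|\ge(1-O(\theta))|U_\theta|\ge|U_\theta|/2 .
\]

The function $U$ has no zeros in the unit disk and is bounded there by a
computable constant $C_0$. Since $h$ and $g$ vanish at $z=-1$, we also have
$|U|\ge1/2$ at a computable interior point. Harnack's inequality for
$\log(C_0/|U|)$ now gives a computable $C_1$ with
\begin{equation}\label{eq:margin}
|P(h\one+g\tilde\delta)|\ge\exp(-C_1/\theta),\qquad |z|\le1 .
\end{equation}

Truncate the Taylor series of $\tilde\delta$ at degree $d$. By Cauchy's
estimate, the error on $|z|\le1$ is at most
\[
(R+1)\theta^{-1}(1+\theta)^{-d}\le(R+1)\theta^{-1}\exp(-d\theta/2).
\]
Choose $\theta=\sqrt{2(C_1+1)/d}$, so that $d\theta/2=(C_1+1)/\theta$. Beyond
a computable $d_0$, the error is less than $\theta$ and changes $P$ by less
than the margin in \eqref{eq:margin}. The truncation is then stabilizing and
has norm at most $\rho+O(\theta)$. Letting $\rho$ decrease to $\rho_*(A)$
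proves the lower bound. Every step preserves equality of the entries of
$\delta$, which gives the assertion for $\rho_h$.
\end{proof}

\begin{remark}
For any lattice, the spectrum of $A_1$ is contained in that of $A_N$. Hence
$\inf_N\rho_h(A_N)=\rho_h(A_1)$, to which Theorem~\ref{thm:fixed} applies. The
undecidability in Theorem~\ref{thm:main} thus requires both heterogeneous
perturbations and unbounded size.
\end{remark}

\section{Conclusion}
\label{sec:concl}

The size-independent analysis available for robust stability has no general
counterpart for robust instability. For undirected two-dimensional lattices of
stable agents with stable weights, the RIR of large networks cannot be
approximated algorithmically within any constant factor
(Theorem~\ref{thm:main}). A small undecidable gap remains for first-order
agents with a minimum-phase weight (Theorem~\ref{thm:mp}). At each fixed size,
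the RIR has convergent upper and lower bounds up to any prescribed level
(Theorem~\ref{thm:fixed}). We have not determined whether minimum-phase
weights permit arbitrarily large undecidable gaps, or whether the gap problem
is decidable for one-dimensional rings of cells.

\appendix

\subsection{Proof of Lemma~\ref{lem:frame}}
\label{app:frame}

The first two steps are periodic versions of standard reductions between
satisfiability and covering problems \cite{karp,tovey}.

\emph{Step 1: a Boolean formula.} For each cell $c$ and tile $t$, introduce a
variable $p_{c,t}$. To cell $c$ attach the clause $\bigvee_tp_{c,t}$ and the
clauses $\neg p_{c,t}\vee\neg p_{c+e_i,t'}$ for $(t,t')\notin H_i$. A tiling
gives a satisfying assignment. Conversely, from a satisfying assignment we
obtain a tiling by selecting one true variable in each cell.

Make every clause have exactly three literals. To do so, split long clauses
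using new variables in the same cell, and repeat literals in short clauses.
Call the resulting clauses \emph{original}.

Now replace each variable by copies $y_1,\dots,y_\ell$ in the same cell, with
$\ell\ge2$, using a different copy for each of its occurrences. In that cell,
add the clauses
\[
\neg y_i\vee y_{i+1}\vee y_{i+1}\qquad(i\bmod\ell),
\]
which force the copies to agree. Satisfiability is unchanged. Each copy occurs
at most four times, and at most once in an original clause. No clause contains
complementary literals.

\emph{Step 2: an exact cover problem.} A \emph{conflict} is a pair of
occurrences of the same copy with opposite signs. Each occurrence belongs to
at most three conflicts. Give it private \emph{dummies} so that its conflicts
and dummies number exactly three. Let $\Omega$ be the set of all clauses,
conflicts and dummies. Form an indexed family of subsets of $\Omega$ with the
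following members:
\begin{itemize}
\item for each occurrence, the four-element set consisting of its clause, its
conflicts and its dummies;
\item for each conflict, one singleton containing it;
\item for each dummy, two singletons containing it.
\end{itemize}
Every element of $\Omega$ lies in exactly three members. Two different members
share at most one element, because conflicting occurrences lie in different
clauses.

A subfamily that partitions $\Omega$ selects one occurrence from every clause,
with no two in conflict. Making these literals true satisfies the formula.
Conversely, given a satisfying assignment, select one true occurrence from
each clause and cover the remaining elements by singletons. So a partition
exists if and only if a tiling exists.

\emph{Step 3: the frame.} Work in $\IR^\Omega$. To a singleton assign its
coordinate vector. To a four-element member assign the four columns of
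\[
\frac12\begin{bmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{bmatrix},
\]
placed on its four coordinates in the same way in every cell. The vectors of a
member form an orthonormal basis of its coordinate subspace. Since each
element lies in three members, $\sum_jv_jv_j\tp=3I$. Vectors of disjoint
members are orthogonal. Vectors of different intersecting members share
exactly one coordinate, so their inner product has modulus $1/4$, $1/2$ or
$1$. The frame is therefore admissible.

A partition of $\Omega$ supplies an orthonormal basis. Conversely, the members
that contribute to an orthonormal basis are pairwise disjoint by
orthogonality, and they cover $\Omega$ because the basis spans $\IR^\Omega$.
Thus the frame is solvable exactly when a tiling exists.

\emph{Step 4: the lattice structure.} Place the members belonging to an
occurrence and to its dummies in the cell of its clause. Place the singleton
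of a conflict in the cell of the copy concerned. At most one occurrence in a
conflict is in an original clause, so intersecting members lie in equal or
adjacent cells. The same finite rule, independent of $N$, is applied at every
cell. Hence $I-\frac13V\tp V$ has the form \eqref{eq:lattice} after the agents
are ordered by cells, and $C_0,C_1,C_2$ are computable.

All inner products are multiples of $1/4$, so $12A_N$ is an integer matrix. A
member meets at most eight others, each carrying at most eight agents.
Counting also the two agents of the vector itself, each row has at most $66$
nonzero entries.

\subsection{Technical Results}

The following is the scalar strong stabilization theorem of Youla, Bongiorno
and Lu \cite{ybl}, in the factorized form of \cite[Sec.~3.2]{vid}.

\begin{lemma}\label{lem:ybl}
Let $a,b\in\RH$ have no common zero in the CRHP. If $a$ has the same sign at
all zeros of $b$ in $[0,\infty]$, then $a+rb$ is a unit for some $r\in\RH$.
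\end{lemma}

\begin{lemma}\label{lem:schur}
Let $Q$ be an orthogonal projection, and let $Y$ be symmetric with
$\|Y\|\le y$. Let $0<\tau\le1/y$. If $\tau Y-2Q$ is nonsingular and has
exactly $\mathrm{rank}\,Q$ negative eigenvalues, then
\[
\xi\tp Y\xi\ge-\tau y^2|\xi|^2\qquad\text{for all }\xi\in\ker Q .
\]
\end{lemma}
\begin{proof}
Partition $Y$ according to the range and the kernel of $Q$. The block
$\tau Y_{11}-2I\le-I$ accounts for all the negative eigenvalues. Its Schur
complement is therefore positive definite:
\[
\tau Y_{22}+\tau^2Y_{21}(2I-\tau Y_{11})^{-1}Y_{12}>0 .
\]
The second term has norm at most $\tau^2y^2$. Dividing by $\tau$ gives the
claim.
\end{proof}

\begin{lemma}\label{lem:pad}
From a tile set $\cT$ one can compute a tile set $\cT'$ with two properties.
If $\cT$ tiles $\IZ_{N_0}^2$, then $\cT'$ tiles $\IZ_N^2$ for all $N\ge N_0$.
If $\cT$ tiles no torus, then neither does $\cT'$.
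\end{lemma}
\begin{proof}
Let $\cT':=\cT\times\{0,1\}^2$. Allow $(t,b)$ to be followed by $(t',b')$ in
direction $i$ when $b'_{3-i}=b_{3-i}$ and one of the following holds:
\begin{itemize}
\item $b_i'=0$ and $(t,t')\in H_i$;
\item $b_i'=1$, $b_i=0$ and $t'=t$.
\end{itemize}
The two bits mark entire columns and rows. A marked line duplicates the
preceding line, which must be unmarked.

Suppose $\cT$ tiles $\IZ_{N_0}^2$, and write $N=kN_0+r$ with $k\ge1$ and
$0\le r<N_0$. Tile $\IZ_{kN_0}^2$ periodically and insert marked duplicates of
$r$ distinct columns and $r$ distinct rows. This tiles $\IZ_N^2$ by $\cT'$.

Conversely, deleting the marked lines from a torus tiled by $\cT'$ leaves a
nonempty rectangular torus tiled by $\cT$. Repeating it gives a tiling of a
square torus.
\end{proof}

\end{document}
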